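# The Local Dimension of the Biharmonic Embedding: A Foster-Type Hierarchy with an Application to Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

The biharmonic distance of a graph is the Euclidean distance between the points $p_v=L^+1_v$. We ask how many dimensions this embedding needs near a single vertex. Give each vertex its own $r$-dimensional subspace, and add up the weighted biharmonic length of the incident edges that lies outside it. For every fixed $r$, we prove that the largest possible total over weighted graphs on $n$ vertices is $n^{1+1/(2^{r+2}-2)+o(1)}$. To reach $O(n)$, the order of the sum in Foster's theorem, $\Theta(\log\log n)$ dimensions are necessary and sufficient. For electrical flows with worst-case demands, the corresponding dimension is $\Theta(\log n)$. As an application, unweighted graphs with comparable degrees have reweighted subgraphs of nearly linear size that approximately preserve all biharmonic distances.

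## 1 Introduction

Foster's theorem says that the effective resistances of a connected weighted graph satisfy $\sum_e w_eR_e=n-1$ (Foster, 1949). The right-hand side does not depend on the edges or their weights. This is why sampling by effective resistance produces sparse graphs (Spielman & Srivastava, 2011).

The ***biharmonic distance*** (Lipman et al., 2010) is
$$B_{st}=\|p_s-p_t\|,\qquad p_v=L^+1_v,$$
where $L^+$ is the pseudoinverse of the Laplacian. Black et al. (2024) showed that it records the current an edge carries over all source–sink pairs:
$$n\,w_e^2B_e^2=\sum_{\{s,t\}}f_{st}(e)^2. \tag{1}$$
From this they derived a biharmonic Foster's theorem. Its right-hand side is the total resistance, which is not bounded in terms of $n$. Even the scale-invariant sum $\sum_e w_eB_e$ has order $n^{3/2}$ on a path.

On a path, however, consecutive edges point in nearly the same direction of the embedding, because the current entering a vertex nearly equals the current leaving it. Black et al. consider truncating the embedding to one global subspace of low dimension. The path suggests choosing a subspace separately at each vertex:

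> *How many directions must each vertex set aside before the remaining biharmonic length is $O(n)$?*

Define the ***rank-$r$ residual*** of $G$ by
$$\rho_r(G)=\sum_{v\in V}\ \min_{\dim W\le r}\ \sum_{u\sim v}w_{uv}\operatorname{dist}(p_v-p_u,W),$$
where $W$ ranges over linear subspaces. Thus $\rho_0(G)=2\sum_e w_eB_e$. A minimizing $W$ acts as a tangent space at $v$. A general graph has no geometry to supply tangent spaces, and the edge vectors at each vertex are linearly independent. Nevertheless, very small tangent spaces always exist.

### 1.1 Contributions

| Directions per vertex | Largest residual on $n$ vertices |
|---|---|
| $0$ | $n^{3/2+o(1)}$ |
| $1$ | $n^{7/6+o(1)}$ |
| $2$ | $n^{15/14+o(1)}$ |
| fixed $r$ | $n^{1+1/(2^{r+2}-2)+o(1)}$ |
| $256\lceil\log_2\log_2 n\rceil$ | $\Theta(n)$ |

**A Foster-Type Hierarchy.** We determine the exponent of the residual for every fixed $r$. We also show that $\Theta(\log\log n)$ directions are necessary and sufficient for a linear bound (Theorems 4.2–4.4). There is no assumption on degrees, weights or expansion.

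**Electrical Flows.** In every graph, the currents at a vertex lie close to a fixed subspace of average dimension $O(\log n)$, for all demands at once. This is optimal (Theorem 5.1).

**Sparsification.** An unweighted graph whose degrees are within a constant factor of each other has a reweighted subgraph with $O(\varepsilon^{-2}n\log^7n)$ edges that approximates $L^2$ spectrally (Theorem 5.2).

### 1.2 Related Work

**Biharmonic Distance.** Yi et al. (2018) proposed the quantity (1) as an edge centrality and approximated it by random projection. Such a projection preserves distances, but does not place the edge vectors near a small subspace. For unweighted graphs, the bound $B_e^2\le n$ of Black et al. (2024) gives $\rho_0\le2|E|\sqrt n$. We know of no earlier study of $\rho_r$ for $r\ge1$.

**Inequalities for All Electrical Networks.** Schild et al. (2018) proved that the entrywise absolute value of the transfer impedance matrix has norm $O(\log^2n)$. Gurel-Gurevich et al. (2026) obtained the optimal $O(\log n)$. These results concern flows between adjacent vertices, whereas ours concern all pairs. Kalman & Krauthgamer (2021) extended Foster's theorem to $\ell_p$ flow metrics.

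**Local Low-Dimensionality.** The closest results in spirit bound the dimension of spaces of harmonic functions (Colding & Minicozzi, 1997; Kleiner, 2010; Benjamini et al., 2015), or construct local approximation spaces for elliptic equations (Owhadi & Zhang, 2007; Babuška & Lipton, 2011). They rely on volume growth and Poincaré inequalities, or on ellipticity in a fixed dimension. Our argument needs neither. It adapts the idea behind the Alexandrov–Bakelman–Pucci maximum principle, which is to measure the set of supporting slopes at each point; see Kuo & Trudinger (1990) for a discrete version.

### 1.3 Overview of the Paper

Section 2 fixes notation. Section 3 constructs tangent spaces of dimension $O(\log n)$ for any embedding. Section 4 gives the sharp results for the biharmonic embedding. Section 5 treats worst-case demands and sparsification. All proofs are in the appendices.

## 2 Background

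Throughout, $G=(V,E,w)$ is connected, has positive weights, and has $n\ge4$ vertices. Its Laplacian is $L=D-A$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For $q:V\to\mathbb R^m$, write $(Lq)_v=\sum_{u\sim v}w_{uv}(q_v-q_u)$. The symbol $\sum_{v,u}$ denotes a sum over ordered pairs of adjacent vertices.

The ***current vector*** of such a pair is
$$a_{vu}=w_{uv}(p_v-p_u).$$
Its length is $w_{uv}B_{uv}$. In the electrical flow with demand $y\perp\mathbf 1$, the current from $v$ to $u$ is $\langle a_{vu},y\rangle$. The flow $f_{st}$ has demand $1_s-1_t$. Hence $\rho_r(G)$ measures how well all the currents at a vertex can be predicted from $r$ linear measurements of the demand.

## 3 Tangent Spaces for Arbitrary Embeddings

We begin with a statement about finite point sets. Its proof divides Gaussian space into convex cells of equal measure, one for each point. A cell of measure $1/M$ can be thin in only $O(\log M)$ directions, and these form the tangent space.

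**Lemma 3.1.** *Let $X\subset\mathbb R^m$ have at most $M$ points, and let $\lambda>1$. For each $x\in X$ there are a vector $g_x$ and subspaces $U_x^1,U_x^2,\dots$ with*
$$\|g_x\|^2\le2\ln M,\qquad \sum_{\ell\ge1}\dim U_x^\ell\le\log_\lambda M,$$
*such that for all $x,y\in X$ and $\ell\ge1$,*
$$\operatorname{dist}(x-y,U_x^\ell)+\operatorname{dist}(x-y,U_y^\ell)\le2\lambda^\ell\langle g_x-g_y,x-y\rangle .$$

Summing over edges shows that a nearly harmonic embedding is nearly flat.

**Theorem 3.2.** *Let $q:V\to\mathbb R^m$ and $\lambda>1$. There are subspaces $U_v^\ell$ with $\sum_{\ell\ge1}\dim U_v^\ell\le\log_\lambda n$ for every $v$, such that for every $\ell\ge1$,*
$$\sum_{v,u}w_{uv}\operatorname{dist}(q_v-q_u,U_v^\ell)\le3\lambda^\ell\sqrt{\ln n}\,\sum_v\|(Lq)_v\|.$$
*If $q_v=Tp_v$ for a matrix $T$, the right-hand side is at most $3\lambda^\ell\sqrt{n\ln n}\,\|T\|_F$.*

Taking $T=I$, $\lambda=2$ and $\ell=1$ gives residual $O(n\sqrt{\log n})$ with $\log_2n$ directions. Both statements are proved in Appendix A.

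## 4 The Local Dimension of the Biharmonic Embedding

### 4.1 Working at One Scale

The $\log n$ in Theorem 3.2 is the entropy of a random vertex. An unordered sample of $n/s$ vertices has entropy only $O(\log s)$ per vertex. Applying Lemma 3.1 to sums over such samples replaces $\log n$ by $\log s$. The price is a global component of rank about $n/s$, which can be passed to a coarser scale.

**Lemma 4.1.** *Let $T$ be an $n\times n$ matrix. Let $1\le s\le n$, $\lambda>1$ and $0<\eta<1$, and let $K$ be a positive integer. There are symmetric matrices $0\preceq P^\ell,P_v^\ell\preceq I$, for $1\le\ell\le K$ and $v\in V$, such that:*

1. $\sum_\ell\|P^\ell\|_F^2\le(2n/s)\log_\lambda(2es)$.
2. $\sum_\ell\|P_v^\ell-P^\ell\|_F^2\le(1-\eta)^{-1}\log_\lambda(2es)$ *for every $v$.*
3. $\sum_{v,u}\|(I-P_v^\ell)Ta_{vu}\|\le3\lambda^\ell\sqrt{n\ln(2es)/\eta}\;\|T\|_F$ *for every $\ell$.*

### 4.2 A Foster's Theorem with a Linear Bound

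Squaring the scale costs only a constant number of directions. This gives the following bound.

**Theorem 4.2.** *If $r\ge256\lceil\log_2\log_2n\rceil$, then $\rho_r(G)\le384\,n$.*

The order $n$ cannot be improved. In the complete graph, $a_{vu}=(1_v-1_u)/n$. After deleting coordinate $v$, these are orthogonal vectors of length $1/n$, so $\rho_r(K_n)\ge n-1-r$.

### 4.3 The Hierarchy

For fixed $r$, we pass through the scales slowly and track a determinant.

**Theorem 4.3.** *For every fixed $r\ge0$, uniformly over weighted graphs on $n$ vertices,*
$$\rho_r(G)\le n^{1+\frac1{2^{r+2}-2}+o(1)}.$$

The extremal graphs are weighted tori in which each side length is the square of the previous one.

**Theorem 4.4.** *For every $r\ge0$ and $n\ge2^{2^{r+2}}$, some weighted graph on $n$ vertices has*
$$\rho_r(G)\ge\tfrac1{15}\,n^{1+\frac1{2^{r+2}-2}}.$$

In particular, suppose $\rho_r(G)\le Cn$ for all graphs on $n$ vertices, where $C\ge1$. Then $n^{2^{-r-2}}\le15C$, so
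$$r\ge\log_2\log_2n-\log_2\log_2(15C)-2.$$
The dimension in Theorem 4.2 is therefore optimal up to a constant factor, even if $C$ may be polylogarithmic in $n$. The results of this section are proved in Appendix B.

## 5 Local Dimension and Electrical Flows

By (1), biharmonic distance averages over demands. We now ask for subspaces that work for every demand. Let $F_v$ be the matrix with rows $a_{vu}^T$ for $u\sim v$, so that $F_vy$ lists the currents leaving $v$.

**Theorem 5.1.** *For every $0<\delta<1$ there are subspaces $X_v$ with $\sum_v\dim X_v=O(\delta^{-2}n\log n)$ such that*
$$\sum_v\operatorname{dist}(F_vy,X_v)^2\le\delta^2\|y\|^2\qquad\text{for all }y\in\mathbb R^n.$$
*On the hypercube, any such subspaces satisfy $\sum_v\dim X_v\ge(1-\delta^2)\,n\log_2n$.*

### 5.1 Application: Sparsification

A spectral approximation of $L$ need not give one of $L^2$, because squaring is not operator monotone. Theorem 5.1 identifies linear constraints on a change of weights that keep $L^2$ stable. We impose them within the partial coloring approach to sparsification of Reis & Rothvoss (2020). Lau et al. (2025) use linear constraints in this way for other kinds of sparsifier.

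**Theorem 5.2.** *Let $G$ be unweighted with all degrees in $[d,\kappa d]$, and let $0<\varepsilon<1$. There is a reweighted subgraph $H$ with $O(\kappa^2\varepsilon^{-2}n\log^7n)$ edges such that*
$$\|(L_H-L_G)z\|\le\varepsilon\|L_Gz\|\qquad\text{for all }z.$$
*Consequently, for $0<k\le2$, every $k$-harmonic distance $\|(L^+)^{k/2}(1_s-1_t)\|$ changes by a factor between $(1+\varepsilon)^{-k/2}$ and $(1-\varepsilon)^{-k/2}$.*

The case $k=2$ is the biharmonic distance. Both theorems are proved in Appendix C.

## 6 Conclusion

Up to a total error of $O(n)$, the biharmonic embedding of every graph has local dimension $O(\log\log n)$. For each fixed dimension, we determined the exponent of the error.

Several questions remain. Our extremal graphs have widely separated weights, so unweighted graphs may need fewer directions. We do not know whether the $o(1)$ in Theorem 4.3 can be removed. Finally, our results are existence statements, and it would be useful to compute the tangent spaces in nearly linear time.

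## A Proofs from Section 3

**Proof of Lemma 3.1.** Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$. We use the equal-mass partition of Aurenhammer et al. (1998). The function
$$\phi\mapsto\mathbb E\max_{x\in X}\big(\langle\zeta,x\rangle-\phi_x\big)+\frac1{|X|}\sum_x\phi_x$$
is convex, is unchanged by adding a constant to $\phi$, and is at least $(\max\phi-\min\phi)/|X|$. So it has a minimizer $\phi$. Let $C_x$ be the convex set of $\zeta$ for which $x$ attains the maximum. Ties have probability zero, so the function is differentiable. Its vanishing gradient gives $\Pr[\zeta\in C_x]=1/|X|$.

Let $g_x$ and $\Sigma_x$ be the mean and covariance of $\zeta$ conditioned on $C_x$. Let $\sigma_j^2$ be the eigenvalues of $\Sigma_x$. The conditioned law has relative entropy $\ln|X|$ with respect to the standard Gaussian. Gaussians maximize entropy for a given covariance, so
$$\ln M\ge\frac{\|g_x\|^2}2+\sum_j\Big(\frac{\sigma_j^2-1}2-\ln\sigma_j\Big).$$
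Each summand is at least $\max\{0,\ln(1/(2\sigma_j))\}$. Let $U_x^\ell$ be spanned by the eigenvectors with $2\sigma_j\le\lambda^{-\ell}$. The bounds on $\|g_x\|$ and $\sum_\ell\dim U_x^\ell$ follow.

Now let $y\ne x$. Conditioned on $C_x$, the variable $\langle\zeta,x-y\rangle-\phi_x+\phi_y$ is nonnegative and has a log-concave density. The mean of such a variable is at least its standard deviation (Karlin et al., 1961). Hence
$$\langle g_x,x-y\rangle-\phi_x+\phi_y\ge\|\Sigma_x^{1/2}(x-y)\|\ge\tfrac12\lambda^{-\ell}\operatorname{dist}(x-y,U_x^\ell).$$
Add the same inequality with $x$ and $y$ exchanged. ∎

**Proof of Theorem 3.2.** For any map $q:V\to X$, multiply the inequality of Lemma 3.1 by $w_{uv}$ and sum over edges. This gives
$$\sum_{v,u}w_{uv}\operatorname{dist}(q_v-q_u,U^\ell_{q_v})\le2\lambda^\ell\sum_v\langle g_{q_v},(Lq)_v\rangle. \tag{2}$$
Taking $X=q(V)$ and $M=n$ proves the first claim.

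If $q_v$ equals $Tp_v$ plus a constant vector, then $(Lq)_v=t_v:=T(1_v-\mathbf 1/n)$. These vectors satisfy
$$\sum_vt_v=0,\qquad\sum_v\|t_v\|^2\le\|T\|_F^2. \tag{3}$$
Cauchy–Schwarz now gives the second claim. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.1

Put $N=\lceil n/s\rceil\le2n/s$ and $h=\ln(2es)$. Let $X$ be the set of sums $Tp_{v_1}+\dots+Tp_{v_N}$. A sum does not depend on the order of its terms, so
$$|X|\le\binom{n+N-1}{N}\le(2en/N)^N\le e^{Nh}.$$
Apply Lemma 3.1 with $M=e^{Nh}$, and let $\Pi_x^\ell$ be the orthogonal projection onto $U_x^\ell$.

Fix a probability vector $\nu$ on $V$, and set $\mu_v=(1-\eta)\nu_v+\eta/n$. Draw $v_1,\dots,v_N$ independently from $\mu$, and let $x=\sum_iTp_{v_i}$. Define
$$P^\ell=\mathbb E\,\Pi_x^\ell,\qquad P_v^\ell=\mathbb E[\Pi_x^\ell\mid v_1=v].$$

*Item 1.* By Jensen's inequality, $\sum_\ell\|P^\ell\|_F^2\le\mathbb E\sum_\ell\dim U_x^\ell\le Nh/\ln\lambda$.

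*Item 3.* Let $\xi_i=t_{v_i}/\mu_{v_i}$. By (3), these independent vectors have mean zero and satisfy $\mathbb E\|\xi_i\|^2\le(n/\eta)\|T\|_F^2$. Fix $v_2,\dots,v_N$ and apply (2) to the map $v_1\mapsto x$. Averaging over $v_2,\dots,v_N$ and using Jensen's inequality gives
$$\sum_{v,u}\|(I-P_v^\ell)Ta_{vu}\|\le2\lambda^\ell\,\mathbb E\langle g_x,\xi_1\rangle .$$
Since $x$ is symmetric in the $v_i$,
$$\mathbb E\langle g_x,\xi_1\rangle=\frac1N\,\mathbb E\Big\langle g_x,\sum_i\xi_i\Big\rangle\le\frac1N\sqrt{2Nh}\,\sqrt{Nn/\eta}\;\|T\|_F .$$
This proves Item 3.

*Item 2.* Mean-zero functions of distinct $v_i$ are orthogonal in $L^2$. The projection of $\Pi_x^\ell$ onto the mean-zero functions of $v_i$ is $P_{v_i}^\ell-P^\ell$. Bessel's inequality therefore gives
$$N\sum_v\mu_v\|P_v^\ell-P^\ell\|_F^2\le\mathbb E\dim U_x^\ell .$$
Summing over $\ell$ and using $\mu\ge(1-\eta)\nu$,
$$\sum_v\nu_v\sum_\ell\|P_v^\ell-P^\ell\|_F^2\le\frac{h}{(1-\eta)\ln\lambda}. \tag{4}$$
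The families of matrices between $0$ and $I$ that satisfy Items 1 and 3 form a compact convex set, independent of $\nu$. The left side of (4) is convex in the family and linear in $\nu$. By the minimax theorem, a single family satisfies (4) for every $\nu$. This is Item 2. ∎

**A splitting.** The next two proofs use Item 2 in the same way. Write $P_v^\ell-P^\ell=S+R$, where $R$ is the part of the spectral decomposition with eigenvalues of absolute value greater than $1-\eta$. Then
$$\operatorname{rank}R\le\frac{\|P_v^\ell-P^\ell\|_F^2}{(1-\eta)^2},\qquad\|(I-S)^{-1}\|\le\frac1\eta,\qquad I-S=(I-P_v^\ell)+P^\ell+R. \tag{5}$$

### B.2 Proof of Theorem 4.2

Let $\rho_r(T)$ denote the residual with each $a_{vu}$ replaced by $Ta_{vu}$. We prove the following by induction on $j\ge0$.

*If $s\ge2^{12}$, $s^{3\cdot2^j}>n$, $\|T\|\le1$ and $\|T\|_F^2\le n/s$, then $\rho_{256(j+1)}(T)\le48\,ns^{-1/4}$.*

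Take $\lambda=s^{1/8}$, and note that $\sqrt{\ln s}\le2s^{1/8}$. If $s^3>n$, Theorem 3.2 with $\ell=1$ gives dimension at most $24$ and residual at most $11ns^{-1/4}$. This covers $j=0$.

Otherwise, apply Lemma 4.1 at scale $s^3$ with $K=1$ and $\eta=1/2$. As $\ln(2es^3)\le4\ln s$, we obtain
$$\|P\|_F^2\le\frac{64n}{s^3}\le\frac n{s^2},\qquad\|P_v-P\|_F^2\le64,\qquad\sum_{v,u}\|(I-P_v)Ta_{vu}\|\le17ns^{-1/4}.$$
The induction hypothesis applies to $PT$ with parameters $s^2$ and $j-1$. Let $W_v'$ be the subspaces it provides.

At each $v$, take the splitting (5), in which $\operatorname{rank}R\le256$. Set $W_v=(I-S)^{-1}(W_v'+\operatorname{im}R)$. By (5),
$$\operatorname{dist}(Ta_{vu},W_v)\le2\|(I-P_v)Ta_{vu}\|+2\operatorname{dist}(PTa_{vu},W_v').$$
The total is at most $34ns^{-1/4}+96ns^{-1/2}\le48ns^{-1/4}$. This completes the induction.

Finally, take $T=I/64$, $s=2^{12}$ and $j+1=\lceil\log_2\log_2n\rceil$. Then $\rho_r(G)=64\rho_r(T)\le384n$. ∎

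### B.3 Proof of Theorem 4.3

Fix an integer $J\ge1$, and set
$$d=r+1,\qquad\lambda=n^{1/(2J)},\qquad K=2J+1,\qquad\eta=\frac1{10J}.$$
Constants and $o(1)$ terms below depend only on $r$ and $J$, and $n$ is large.

**Step 1: the scales.** Let $T_0=I$. For $0\le i<J$, apply Lemma 4.1 to $T_i$ at scale $\lambda^{2i+2}$, obtaining $P_i^\ell$ and $P_{i,v}^\ell$. For $i=J$, apply Theorem 3.2 to $T_J$ instead. Let $P_{J,v}^\ell$ be the projection onto $U_v^\ell$, and let $P_J^\ell=0$. In both cases define
$$T_{i+1}=\Big(I+\lambda^2\sum_{\ell=1}^K(P_i^\ell)^2\Big)^{1/2}T_i.$$
Then
$$\|T_{i+1}x\|^2=\|T_ix\|^2+\lambda^2\sum_\ell\|P_i^\ell T_ix\|^2. \tag{6}$$
It follows that $\|T_i\|=O(\lambda^i)$. Item 1 gives $\sum_\ell\|P_i^\ell\|_F^2=O(n\lambda^{-2i-2})$, so (6) also gives $\|T_i\|_F^2=O(n)$.

Define a seminorm $Q_v$ by
$$Q_v(x)^2=\sum_{i=0}^J\sum_{\ell=1}^K\lambda^{-2\ell}\|(I-P_{i,v}^\ell)T_ix\|^2.$$
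By Item 3 and Theorem 3.2,
$$\sum_{v,u}Q_v(a_{vu})=O(n\sqrt{\log n}). \tag{7}$$

Put $c=d+3$ and $\alpha=J/(2^d-1)+c+1$. We claim that the quadratic form $Q_v^2$ has at most $r$ eigenvalues that are at most $\lambda^{-2\alpha}$.

Given the claim, let $W_v$ be the span of the corresponding eigenvectors. Then $\operatorname{dist}(x,W_v)\le\lambda^\alpha Q_v(x)$ for all $x$. By (7),
$$\rho_r(G)=O\Big(n^{1+\frac1{2^{r+2}-2}+\frac{c+1}{2J}}\sqrt{\log n}\Big).$$
Since $J$ is arbitrary, the theorem follows.

**Step 2: a volume estimate.** Suppose the claim fails at $v$. Then $Q_v(x)\le\lambda^{-\alpha}\|x\|$ on some $d$-dimensional subspace $Y$.

Let $R_i^\ell$ be the matrix $R$ in the splitting (5) of $P_{i,v}^\ell-P_i^\ell$. For $i<J$, the ranks of these matrices sum over $\ell$ to at most $(2i+2+o(1))/(1-\eta)^3<2i+3$. For $i=J$, they sum to at most $2J$. Thus
$$\sum_\ell\operatorname{rank}R_i^\ell\le\min\{2i+2,\,2J\}. \tag{8}$$
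By (5) and (6), every $x\in Y$ with $R_i^\ell T_ix=0$ satisfies
$$\eta\|T_ix\|\le\lambda^{\ell-\alpha}\|x\|+\lambda^{-1}\|T_{i+1}x\|. \tag{9}$$

Diagonalize the positive definite forms $\|T_ix\|^2$ and $\|T_{i+1}x\|^2$ simultaneously on $Y$. Let $Y_i$ be spanned by the basis vectors with $\|T_{i+1}x\|\le(\eta\lambda/2)\|T_ix\|$. This inequality then holds throughout $Y_i$. Put $k_i=\dim Y_i$. Since $T_{J+1}=T_J$, we have $k_J=d$.

Let $\Delta_i$ be the product of the singular values of $T_i|_Y$, so that $\Delta_0=1$. By (6), no direction shrinks from one step to the next. Hence $\Delta_{i+1}\ge(\eta\lambda/2)^{d-k_i}\Delta_i$, and
$$\log_\lambda\Delta_i\ge di-\sum_{j<i}k_j-o(1). \tag{10}$$

For an upper bound, consider the increasing thresholds $(2/\eta)\lambda^{\ell-\alpha}$, for $1\le\ell\le K$. By (9) and the min–max principle, at most $\operatorname{rank}R_i^\ell$ singular values of $T_i|_{Y_i}$ exceed the $\ell$th threshold. By (8), none exceeds all $K$ thresholds. A singular value exceeding exactly $m$ of them is therefore at most $(2/\eta)\lambda^{m+1-\alpha}$, and these numbers $m$ sum to at most $2i+2$.

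So the singular values of $T_i|_{Y_i}$ have product $O(\lambda^{2i+2+k_i-\alpha k_i})$. The orthogonal complement of $Y_i$ in $Y$ contributes a factor of at most $\|T_i\|^{d-k_i}$ to $\Delta_i$. Thus
$$\log_\lambda\Delta_i\le2i+2+k_i-\alpha k_i+(d-k_i)i+o(1).$$
Together with (10), this gives
$$k_i(\alpha+i)\le\sum_{j<i}k_j+2i+c\qquad(0\le i\le J). \tag{11}$$

**Step 3: doubling.** For $1\le m\le d$, let $i_m$ be the first index with $k_{i_m}\ge m$, and put $\tau_m=\alpha+i_m$. For $j<i_m$, the number $k_j$ is at most the number of $l$ with $1\le l<m$ and $i_l\le j$. Hence $\sum_{j<i_m}k_j\le\sum_{l=1}^{m-1}(\tau_m-\tau_l)$. Applying (11) at $i_m$,
$$m\tau_m\le\sum_{l=1}^{m-1}(\tau_m-\tau_l)+2(\tau_m-\alpha)+c.$$
Equivalently, $\tau_m\ge2\alpha-c+\sum_{l<m}\tau_l$. By induction, $\tau_d\ge2^{d-1}(2\alpha-c)$. But $\tau_d\le\alpha+J$, so $\alpha\le J/(2^d-1)+c$. This contradicts the choice of $\alpha$. ∎

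### B.4 Proof of Theorem 4.4

Let $d=r+1$, let $b\ge4$ be even, and put $m_j=b^{2^{j-1}}$. The torus $\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$ has $b^{2^d-1}$ vertices. Give its edges in direction $j$ weight $\theta^j$, where $\theta>0$ is small. Then $L=\sum_j\theta^jL_j$, where the cycle Laplacians $L_j$ commute. By symmetry, it suffices to study the origin. Let $a_i$ be the current vector from the origin to its forward neighbor in direction $i$.

Let $\psi_j$ equal $-1$ on $\{1,\dots,m_j/2\}$ and $+1$ on the rest of $\mathbb Z_{m_j}$. The demands
$$y_j(z)=\frac{\psi_j(z_j)\,\mathbb 1[z_i=0\text{ for all }i>j]}{\sqrt{m_1\cdots m_j}}\qquad(1\le j\le d)$$
are orthonormal. Each $y_j$ is killed by $L_1,\dots,L_{j-1}$ and is orthogonal to $\ker L_j$. So $L^+y_j$ does not depend on the first $j-1$ coordinates, and $\theta^jL^+y_j\to L_j^+y_j$ as $\theta\to0$.

It follows that $\langle a_i,y_j\rangle$ is zero for $i<j$ and tends to zero for $i>j$. On the cycle, the demand $\psi_j$ sends $m_j/4$ units across the edge $(0,1)$. Hence
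$$\langle a_j,y_j\rangle\to\frac{m_j}{4\sqrt{m_1\cdots m_j}}=\frac{\sqrt b}4.$$
Fix $\theta$ so that the matrix $(\langle a_i,y_j\rangle)$ has all singular values at least $\sqrt b/5$. Any $W$ of dimension at most $r$ is orthogonal to some unit vector $y\in\operatorname{span}(y_1,\dots,y_d)$. Therefore
$$\sum_i\operatorname{dist}(a_i,W)\ge\sum_i|\langle a_i,y\rangle|\ge\sqrt b/5.$$

For general $n$, take the largest even $b$ with $b^{2^d-1}\le n$. Then $b\ge4$ and $b\ge\frac23n^{1/(2^d-1)}$. Cover at least $n/2$ vertices by disjoint copies of the torus. Connect the copies and the remaining vertices by cut edges. The demands above send no current across these edges, so $\rho_r(G)\ge n\sqrt b/10$. This implies the stated bound. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

Fix $Y\succeq0$ with trace $1$. Apply Theorem 3.2 with $T=Y^{1/2}$, $\lambda=2$ and $\ell=1$. It gives projections $\Pi_v$ of rank at most $\log_2n$ such that the rows of all the matrices $F_vT(I-\Pi_v)$ have total length at most $\Lambda=6\sqrt{n\ln n}$.

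Call such a row *heavy* if its length exceeds $\delta^2/(2\Lambda)$. There are at most $2\Lambda^2/\delta^2$ heavy rows. The squared lengths of the other rows sum to at most $\delta^2/2$.

Let $C_v$ be the orthogonal projection whose kernel is spanned by the columns of $F_vT\Pi_v$ and the coordinate vectors of the heavy rows at $v$. Then
$$\sum_v\operatorname{tr}(I-C_v)\le M:=n\log_2n+\frac{2\Lambda^2}{\delta^2},\qquad\sum_v\operatorname{tr}(C_vF_vYF_v^T)\le\frac{\delta^2}2.$$
The families $0\preceq C_v\preceq I$ satisfying the first inequality form a compact convex set. The second expression is bilinear in $(C_v)$ and $Y$. By the minimax theorem, one such family satisfies $\sum_vF_v^TC_vF_v\preceq(\delta^2/2)I$.

Let $X_v$ be spanned by the eigenvectors of $C_v$ with eigenvalue below $1/2$. Then $\sum_v\dim X_v\le2M$, and $\operatorname{dist}(f,X_v)^2\le2f^TC_vf$ for all $f$. This proves the upper bound.

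On the hypercube, the demand $y(v)=(-1)^{v_i}$ has squared norm $n$. Its currents are $\pm1$ in direction $i$ and zero elsewhere. So $\sum_v\operatorname{dist}(e_i,X_v)^2\le\delta^2n$. Summing over $i$ gives $\sum_v(\log_2n-\dim X_v)\le\delta^2n\log_2n$. ∎

### C.2 Proof of Theorem 5.2

We use two known results.

**(Tropp, 2015, Theorem 4.1.1.)** Let $Y_e$ be $n\times n$ matrices with $\sum_eY_e^TY_e\preceq\sigma^2I$ and $\sum_eY_eY_e^T\preceq\sigma^2I$. For independent standard Gaussians $\gamma_e$, we have $\mathbb E\|\sum_e\gamma_eY_e\|\le\sigma\sqrt{2\ln(2n)}$.

**(Rothvoss, 2014, Lemma 9.)** There is an absolute constant $c>0$ with the following property. Let $Z\subseteq\mathbb R^m$ be a subspace of codimension at most $cm$. Let $\mathcal K\subseteq Z$ be closed, symmetric and convex, with Gaussian measure at least $e^{-cm}$ in $Z$. For every $x_0\in(-1,1)^m$, some point of $(x_0+\mathcal K)\cap[-1,1]^m$ has at least $cm$ coordinates equal to $\pm1$.

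Set $\delta=c'\varepsilon/\log^{5/2}n$ for a small constant $c'$. We work in stages $\omega=1,2,4,\dots$, maintaining three properties:

- The graph is connected and has its original weighted degrees.
- Every weight is at most $\omega$.
- Every edge designated *active* has weight exactly $\omega$.

Initially all edges are active. We stop when $\omega>\delta^2d/\kappa$. This takes $O(\log n)$ stages and leaves at most $\kappa^2n/\delta^2$ active edges. Within a stage, all notation refers to the current graph.

**Removing large rows.** Let $T=D^{-1}A$, so that $\|T\|_F^2\le n\omega/d$. Since $La_{vu}=w_{uv}(1_v-1_u)$,
$$a_{vu}=w_{uv}D^{-1}(1_v-1_u)+Ta_{vu}.$$
Theorem 3.2 gives projections $\Pi_v$ of rank at most $\log_2n$ with
$$\sum_{v,u}\|(I-\Pi_v)Ta_{vu}\|\le6n\sqrt{\omega\ln n/d}.$$
Deactivate an edge if either of its two terms exceeds $\delta\sqrt{\omega/(\kappa d)}$. This affects at most $6n\sqrt{\kappa\ln n}/\delta$ edges. Each vertex has at most $\kappa d/\omega$ active edges, so
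$$\sum_{u:\ vu\text{ active}}\|(I-\Pi_v)a_{vu}\|^2\le\frac{\kappa d}\omega\Big(\frac{4\omega^2}{d^2}+\frac{2\delta^2\omega}{\kappa d}\Big)\le6\delta^2. \tag{12}$$

**The constraints.** Take $X_v$ from Theorem 5.1. Let $Z_v$ consist of the vectors supported on the active edges at $v$ that are orthogonal to $X_v$, to the all-ones vector, and to the columns of $F_v\Pi_v$. Obtain $M_v$ by projecting the columns of $F_v$ onto $Z_v$, and denote its rows by $m_{vu}^T$. Theorem 5.1 and (12) give
$$\sum_vM_v^TM_v\preceq\delta^2I,\qquad\|M_v\|_F^2\le6\delta^2. \tag{13}$$

Let $Z$ be the space of vectors $x$, indexed by active edges, whose restriction to the edges at each $v$ lies in $Z_v$. Its codimension is $O(\delta^{-2}n\log n)$. Let $L_x$ be the Laplacian with signed weights $\omega x_e$.

For $x\in Z$, row $v$ of $L_xL^+$ is $\sum_ux_{vu}a_{vu}^T=\sum_ux_{vu}m_{vu}^T$. Thus
$$L_xL^+=\sum_ex_eY_e,\qquad Y_{\{u,v\}}=1_vm_{vu}^T+1_um_{uv}^T.$$
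By (13), $\sum_eY_e^TY_e\preceq\delta^2I$ and $\sum_eY_eY_e^T\preceq12\delta^2I$.

**Rounding.** By Jensen's inequality, Tropp's bound also holds for a standard Gaussian on any subspace of $Z$. By Markov's inequality, the set
$$\{x:\|L_xL^+\|\le10\delta\sqrt{\ln(2n)}\}$$
therefore has Gaussian measure at least $1/2$ in every such subspace.

Start at $x=0$. Apply Rothvoss's lemma repeatedly to the coordinates still in $(-1,1)$, using the vectors of $Z$ supported on them. After $O(\log n)$ rounds we obtain $x\in Z$ with entries in $[-1,1]$, all but $O(\delta^{-2}n\log n)$ of them equal to $\pm1$. It satisfies
$$\|L_xL^+\|\le\beta=O(\delta\log^{3/2}n).$$

Give each active edge the weight $\omega(1+x_e)$. Delete edges of weight zero, and keep an edge active only if $x_e=1$. The all-ones constraints preserve the weighted degrees. Since $L_x=L_xL^+L$, we have $\|L_xz\|\le\beta\|Lz\|$ for all $z$. As $\beta<1$, the graph stays connected. This completes the stage.

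**Totals.** Over all stages, the relative error is at most $(1+\beta)^{O(\log n)}-1\le\varepsilon$, provided $c'$ is small. The number of surviving edges is
$$O\Big(\frac{\kappa^2n}{\delta^2}+\frac{n\log^2n}{\delta^2}+\frac{\sqrt\kappa\,n\log^{3/2}n}{\delta}\Big)=O(\kappa^2\varepsilon^{-2}n\log^7n).$$

Finally, the error bound gives $(1-\varepsilon)^2L_G^2\preceq L_H^2\preceq(1+\varepsilon)^2L_G^2$. By the Löwner–Heinz theorem, $t\mapsto t^{-k/2}$ is operator decreasing for $0<k\le2$. Applying it on $\mathbf 1^\perp$ gives the statement about distances. ∎
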